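# Solving bounded systems of linear equations and inequalities to mean violation ε with O(ε^{-1/2}) projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a system of linear equations in nonnegative variables, and suppose that an upper bound on some solution is known. We show that $O(\varepsilon^{-1/2})$ diagonally scaled projections yield a point that satisfies the equations exactly and violates the sign constraints, relative to the bound, by at most $\varepsilon$ on average. The count depends neither on the dimension nor on the matrix, and only $O(\log(2/\varepsilon))$ matrices are factored. The best earlier bound of this kind known to us is $O(1/\varepsilon)$.

With one more logarithmic factor, the method returns either such a point or a certificate that no solution lies within the bound. At the same cost it solves linear and Lipschitz separable convex programs with bounded variables to the corresponding additive accuracy. It also extends to bounded semidefinite systems. Finally, any exponent below $1/2$ would give a polynomial improvement of the $\sqrt n$ bound on parallel rounds for general linear programming.

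*Keywords:* Interior point algorithms; Linear inequalities; Linear programming; Iteration complexity; Acceleration

## 1. The problem and a method

Kallio and Salo [10] solve linear equations in nonnegative variables by repeatedly projecting on the equations, in a norm determined by a positive vector. They suggest that this single operation may compete with full primal–dual methods, and support the suggestion with iteration counts on test problems. They give no worst-case count. We ask how many such projections a prescribed accuracy requires when nothing is assumed about the size or conditioning of the system.

Let $Q\in\mathbb R^{m\times n}$ have rank $m$, and let $q\in\mathbb R^m$. The system is
$$Qz=q,\qquad z\ge0. \tag{1.1}$$
Write $M=\{x\mid Qx=q\}$. Operations on vectors are componentwise, $e$ is the vector of ones, and $x_+$ and $x_-$ are the positive and negative parts of $x$.

We are given bounds $h>0$, penalty weights $p>0$ and an accuracy $\varepsilon\in(0,1]$. Assuming that some solution of (1.1) satisfies $z\le h$, we seek $x$ with
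$$x\in M,\qquad p^Tx_-\le\varepsilon\,p^Th. \tag{1.2}$$
For $p_j=1/h_j$, this says that the mean relative violation is at most $\varepsilon$.

A *projection* is an evaluation of
$$x\mapsto x+SQ^T(QSQ^T)^{-1}(q-Qx),$$
where $S$ is a positive diagonal matrix. We count projections and factorizations of $QSQ^T$, in exact arithmetic. Our main result, Theorem 1, is that **(1.2) is reached with $O(\varepsilon^{-1/2})$ projections and $O(\log(2/\varepsilon))$ factorizations**. The implied constants are absolute.

Earlier bounds are of two kinds. Path following takes $O(\sqrt n)$ iterations per digit [20], or about $\sqrt m$ with the weights of Lee and Sidford [13], and changes the matrix in each iteration. Smaller powers of the dimension are known for approximate regression [9] and for M-matrices [21].

First-order methods give dimension-free bounds. Nesterov's method [18], applied on $M$ to the mean squared violation, reaches (1.2) with $O(1/\varepsilon)$ projections. We know of no better dimension-free bound. Combinations of barriers with splitting methods [14,22] also have a term of order $1/\varepsilon$ in their general estimates. Theorem 1 takes the square root of this count. It improves on path following when $1/\varepsilon$ is small compared with $m$, and it equals $O(\sqrt n)$ at $\varepsilon=1/n$.

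To describe the method, rescale the variables so that $h=e$. The normalized weights are $w_j=p_jh_j/p^Th$, so that $e^Tw=1$ and the goal is $w^Tx_-\le\varepsilon$. For $z>0$, put $S=\operatorname{diag}(z_j/w_j)$ and define
$$\langle a,b\rangle=\sum_j\frac{w_ja_jb_j}{z_j},\qquad \|a\|^2=\langle a,a\rangle,\qquad G(z,u)=\sum_j\frac{w_ju_j}{z_j}. \tag{1.3}$$
The norm divides by $z_j$, whereas the norm of [10], like that of Dikin [7], divides by $z_j^2$.

The reason for the change is as follows. Near a weighted analytic center $z$, the quantity $G(z,u)$ is bounded for every solution $u$. If also $u\le e$, then $\|u\|^2\le G(z,u)$. Thus $T$ accelerated steps reduce the squared norm of the violation to $O(T^{-2})$. Adding $z/4$ then turns this squared norm into a bound on the mean violation, without taking a square root. The method builds suitable vectors $z$ in stages, and does not require (1.1) to have an interior.

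For $0<\mu\le1$, let
$$r(x)=\tfrac12\Big(x+\sqrt{x^2+4\mu z}\Big),\qquad g(x)=(1+\mu)x-r(x). \tag{1.4}$$
Let $P$ be the projector on the null space of $Q$ that is orthogonal for (1.3). One projection gives the decomposition
$$g(x)=Pg(x)+\mu SQ^T\lambda(x),\qquad \lambda(x)=\mu^{-1}(QSQ^T)^{-1}Qg(x). \tag{1.5}$$
We shall see that $g$ is the gradient of a strongly convex function $F$. A *block* is a run of $O(\mu^{-1/2})$ accelerated gradient steps for $F$ on $M$, specified in Lemma 2. The algorithm is as follows.

0. **Initialization.** Set $i=0$, $z^0=e$, $y^0=0\in\mathbb R^m$ and $N=\lceil\log_2(6/\varepsilon)\rceil$.

1. **Scaling.** Set $\mu=2^{-i}$ and $z=z^i$, and factor $QSQ^T$. Compute $\hat\lambda=(QSQ^T)^{-1}q$ and $\hat x=SQ^T\hat\lambda$, the point of least norm in $M$. If $\|\hat x\|^2>3$, stop and return $y=\hat\lambda+y^i/2$.

2. **Minimization.** Starting from $\hat x$, run blocks until the current point $x\in M$ satisfies
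$$\|Pg(x)\|\le\mu. \tag{1.6}$$
Call this point $x^i$.

3. **Update.** Set $z^{i+1}=r(x^i)$ and $y^{i+1}=y^i/2+\lambda(x^i)$. If $\|z^{i+1}-x^i\|^2>3\mu$, stop and return $y=y^{i+1}$.

4. **Termination.** If $i<N$, increase $i$ by one and go to Step 1. Otherwise return
$$\bar x=\sum_{i=0}^N4^ix^i\Big/\sum_{i=0}^N4^i .$$

Throughout stage $i$, the norm is the one defined by $z^i$.

Several ingredients are known. The scaling by $z_j$ occurs in multiplicative algorithms [8], and $r$ is the smoothing function of Chen and Harker [2]. Accelerated steps within the stages of a homotopy, with a new diagonal preconditioner in each stage, were used for $\ell_p$ regression by Bubeck, Cohen, Lee and Li [1]. Their count grows with the dimension. Xiong and Freund [22] precondition a first-order method with the barrier Hessian at a central point. Our norm corresponds to the square root of that Hessian.

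## 2. Convergence

We first collect the properties of the scaling that the analysis uses. Denote $B=\{u\mid 0\le u\le e\}$.

**Lemma 1.** *Let $z>0$ and $0<\mu\le1$. For any $x$, put $r=r(x)$ and $v=r-x$. Then $r>0$, and:*

*(i) $g$ is the gradient, for the inner product (1.3), of a $\mu$-strongly convex function $F$, and $g$ is 2-Lipschitz;*

*(ii) $\langle v,u\rangle=\mu G(r,u)$ for every $u$, and in particular $\langle v,r\rangle=\mu$;*

*(iii) $\|u\|^2\le G(z,u)$ for $u\in B$;*

*(iv) $w^T(v-z/4)_+\le\|v\|^2$.*

**Proof.** The vector $r$ is the positive solution of $r(r-x)=\mu z$. Hence $v=\mu z/r$, which gives (ii). The same equation shows that $r$ attains the minimum in
$$F(x)=\frac\mu2\|x\|^2+\min_{\rho>0}\Big\{\frac12\|\rho-x\|^2-\mu\sum_jw_j\ln\rho_j\Big\}. \tag{2.1}$$
The second term is a Moreau envelope. It is convex and has the 1-Lipschitz gradient $x-r(x)$, which proves (i). Assertion (iii) follows from $u_j^2\le u_j$, and (iv) from $v_j\le z_j/4+v_j^2/z_j$. □

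For Step 2 we use two published estimates. Let a convex function on a Euclidean space have an $L$-Lipschitz gradient and a minimizer.

- From a point at distance $R$ from a minimizer, $T$ steps of Nesterov's method [18] give objective error $O(LR^2/T^2)$.
- From a point with objective error $\Delta$, $T$ steps of the method OGM-G of Kim and Fessler [12] give a gradient of squared norm $O(L\Delta/T^2)$.

Each step evaluates one gradient. As observed in [19], running the two methods in succession gives a gradient of norm at most $cLR/T^2$, where $c$ is an absolute constant.

**Lemma 2.** *Let $x^*$ minimize $F$ on $M$. Define a block to be the two methods run in succession on $M$, with $T=\lceil\sqrt{6c/\mu}\,\rceil$. A block takes $O(\mu^{-1/2})$ projections. If it starts at distance $R$ from $x^*$, it ends at a point $x\in M$ with*
$$\|Pg(x)\|\le\mu R/3,\qquad \|x-x^*\|\le R/3.$$

**Proof.** The restriction of $F$ to $M$ has gradient $Pg$, and we may take $L=2$. This gives the first inequality. Strong convexity gives $\mu\|x-x^*\|\le\|Pg(x)\|$, and hence the second. □

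The next inequality shows that a stage passes centrality on to the next stage. We state it for all points of $B$, feasible or not, for use in Section 3.

**Lemma 3.** *Let $x\in M$ satisfy (1.6), and put $r=r(x)$ and $v=r-x$. Then, for every $u\in B$,*
$$G(r,u)+\frac{\|v\|^2}{\mu}+\frac{\|x\|^2}{2}\le\frac32+\frac12G(z,u)+\lambda(x)^T(q-Qu). \tag{2.2}$$

**Proof.** We have $g(x)=\mu x-v$. By Lemma 1(ii), $\langle v,u\rangle=\mu G(r,u)$ and
$$\langle v,x\rangle=\langle v,r-v\rangle=\mu-\|v\|^2.$$
Therefore
$$\langle g(x),x-u\rangle=\frac\mu2\big(\|x\|^2+\|x-u\|^2-\|u\|^2\big)-\mu+\|v\|^2+\mu G(r,u).$$
On the other hand, (1.5), (1.6) and $Qx=q$ give
$$
\begin{aligned}
\langle g(x),x-u\rangle&\le\mu\|x-u\|+\mu\lambda(x)^T(q-Qu)\\
&\le\frac\mu2\big(1+\|x-u\|^2\big)+\mu\lambda(x)^T(q-Qu).
\end{aligned}
$$
Compare the two expressions, divide by $\mu$, and apply Lemma 1(iii). □

**Lemma 4.** *At the start of stage $i$, every $u\in B$ satisfies*
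$$G(z^i,u)\le3+(y^i)^T(q-Qu). \tag{2.3}$$
*In Step 3 of that stage, with $v^i=z^{i+1}-x^i$,*
$$G(z^{i+1},u)+\frac{\|v^i\|^2}{\mu}\le3+(y^{i+1})^T(q-Qu). \tag{2.4}$$

**Proof.** For $i=0$, (2.3) holds because $G(e,u)\le1$. Substituting (2.3) in (2.2) gives (2.4), which implies (2.3) for $i+1$. □

The mean violation of a single $x^i$ is not what we bound. Instead, its negative part is offset by the preceding point in the average.

**Lemma 5.** *If the algorithm returns $\bar x$, then $\bar x\in M$ and $w^T\bar x_-\le\varepsilon$.*

**Proof.** The point $\bar x$ is a convex combination of points of $M$. Put $d^i=(v^i-z^i/4)_+$. Since Step 3 did not stop the algorithm, Lemma 1(iv) gives $w^Td^i\le3\cdot2^{-i}$. Moreover,
$$x^i=z^{i+1}-v^i\ge z^{i+1}-\tfrac14z^i-d^i.$$
Multiply by $4^i$ and sum. The terms in $z$ telescope, leaving
$$\sum_{i=0}^N4^ix^i\ \ge\ 4^Nz^{N+1}-\tfrac14e-\sum_{i=0}^N4^id^i.$$
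Since $z^{N+1}>0$ and $\sum_{i=0}^N4^i\ge4^N$, we obtain
$$w^T\bar x_-\le4^{-N}\Big(\frac14+3\sum_{i=0}^N2^i\Big)\le6\cdot2^{-N}\le\varepsilon.\qquad\square$$

**Theorem 1.** *Suppose that (1.1) has a solution $z\le h$. Then the algorithm returns a point satisfying (1.2). It uses $O(\varepsilon^{-1/2})$ projections and factors $\lceil\log_2(6/\varepsilon)\rceil+1$ matrices. The remaining work is $O(n)$ arithmetic operations and square roots per projection.*

**Proof.** Take $u\in B\cap M$. The terms containing $q-Qu$ vanish in Lemmas 3 and 4. In each stage,
$$\|\hat x\|^2\le\|u\|^2\le G(z^i,u)\le3,$$
and (2.4) gives $\|v^i\|^2\le3\mu$. Hence neither Step 1 nor Step 3 stops the algorithm.

The minimizer $x^*$ satisfies (1.6), so Lemma 3 applied to $x^*$ gives $\|x^*\|^2\le6$. As $\hat x$ is the orthogonal projection of the origin on $M$, we have $\|\hat x-x^*\|\le\sqrt6<3$. By Lemma 2, one block suffices in Step 2. The number of projections is therefore
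$$\sum_{i=0}^NO(2^{i/2})=O(\varepsilon^{-1/2}).$$
Lemma 5 completes the proof. □

## 3. Infeasibility

For the method of [10], it is hard to tell at a finite iteration that a system is infeasible. Here the two stopping tests return exact certificates, relative to the given bounds.

**Theorem 2.** *For arbitrary data, the algorithm stops after $O(\varepsilon^{-1/2}\log(2/\varepsilon))$ projections. It returns either a point satisfying (1.2), or a vector $y$ with*
$$q^Ty>h^T(Q^Ty)_+. \tag{3.1}$$
*In the second case, (1.1) has no solution $z\le h$.*

**Proof.** Step 2 is entered only if $\|\hat x\|^2\le3$. Since $\|g(0)\|^2=\mu\le1$, we then have $\|g(\hat x)\|\le2\sqrt3+1<5$, and so $\|\hat x-x^*\|\le5/\mu$. By Lemma 2, (1.6) holds after at most $\lceil\log_3(5/\mu)\rceil$ blocks. Summing over the stages gives the count. If $\bar x$ is returned, Lemma 5 applies.

In the scaled variables, (3.1) says that $y^T(q-Qu)>0$ for all $u\in B$. For a stop in Step 3, this follows from (2.4), because $G(z^{i+1},u)\ge0$. For a stop in Step 1, Lemma 1(iii) and (2.3) give
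$$\hat\lambda^T(q-Qu)=\langle\hat x,\hat x-u\rangle\ge\tfrac12\|\hat x\|^2-\tfrac12\|u\|^2>-\tfrac12(y^i)^T(q-Qu).$$
This is the required inequality for $y=\hat\lambda+y^i/2$. □

## 4. Free, bounded and matrix variables

Free variables need no bounds. We replace $M$ by its image in the space of the sign-constrained variables, which is again an affine set. A projection is then a least squares problem in which the free variables carry no weight.

**Corollary 1.** *Let $0<\gamma,\delta\le1$, and suppose that $\gamma\le a_j^T\xi^*\le1$ for $j=1,\dots,n$ and some $\xi^*$. Then $O((\gamma\delta)^{-1/2})$ weighted least squares problems yield a vector $\xi$ with $a_j^T\xi>0$ for all but at most $\delta n$ indices $j$.*

**Proof.** Apply Theorem 1 to the variables $x_j=a_j^T\xi-\gamma$, with $h=p=e$ and $\varepsilon=\gamma\delta$. Each index with $a_j^T\xi\le0$ contributes at least $\gamma$ to $e^Tx_-$. □

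For comparison, the accelerated method of Long and Servedio [15] for separation with margin $\gamma$ has an iteration count proportional to $1/\gamma$.

Next, suppose that $z\le h$ is itself a constraint. Introduce the slacks $h-z$, with bounds $h$ and weights $p$. If the bounded system is feasible, Theorem 1 with accuracy $\varepsilon/2$ gives $x\in M$ such that
$$\sum_jp_j\operatorname{dist}(x_j,[0,h_j])\le\varepsilon\,p^Th. \tag{4.1}$$
As in [10], the slacks can be eliminated from each projection. If a variable and its slack have scalings $s_j'$ and $s_j''$, the matrix to be factored is $QSQ^T$ with $1/s_j=1/s_j'+1/s_j''$.

The argument also applies to symmetric matrices. Here $X_+$ and $X_-$ denote the positive and negative spectral parts of $X$.

**Theorem 3.** *Let $M$ be an affine set of symmetric $n\times n$ matrices that contains some $U$ with $0\preceq U\preceq I$. A matrix $X\in M$ with $\operatorname{tr}X_-\le\varepsilon n$ can be found with $O(\varepsilon^{-1/2})$ projections on $M$ and eigenvalue decompositions. The projections use $O(\log(2/\varepsilon))$ inner products of the form*
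$$\langle A,C\rangle=\tfrac1n\operatorname{tr}\big(Z^{-1/2}AZ^{-1/2}C\big),\qquad Z\succ0.$$

**Proof.** Replace $e$ by $I$, the componentwise order by $\preceq$, and $w^Tx$ by $\frac1n\operatorname{tr}X$. Put $G(Z,U)=\frac1n\operatorname{tr}(Z^{-1}U)$. Write $\tilde A=Z^{-1/4}AZ^{-1/4}$, and define $R=r(X)$ by
$$\tilde R=\tfrac12\big(\tilde X+(\tilde X^2+4\mu I)^{1/2}\big).$$
Then $R\succ0$, and $V=R-X$ satisfies $\tilde V=\mu\tilde R^{-1}$. We verify the four parts of Lemma 1.

The equation $\tilde V=\mu\tilde R^{-1}$ is the optimality condition in (2.1) with the barrier $-\frac\mu n\ln\det R$. This gives (i). It also gives (ii), since
$$\langle V,U\rangle=\tfrac\mu n\operatorname{tr}(\tilde R^{-1}\tilde U)=\mu G(R,U).$$
For (iii), the relations $Z^{-1/2}UZ^{-1/2}\succeq0$ and $U\preceq I$ imply
$$\operatorname{tr}(Z^{-1/2}UZ^{-1/2}U)\le\operatorname{tr}(Z^{-1}U).$$
For (iv), let $E$ be the orthogonal projector on the positive eigenspace of $V-Z/4$. Then
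$$
\begin{aligned}
\operatorname{tr}(EV)=\operatorname{tr}\big(Z^{1/4}EZ^{1/4}\tilde V\big)
&\le\tfrac14\operatorname{tr}\big(Z^{1/2}EZ^{1/2}E\big)+\operatorname{tr}\tilde V^2\\
&\le\tfrac14\operatorname{tr}(EZ)+n\|V\|^2.
\end{aligned}
$$
Thus $\frac1n\operatorname{tr}(V-Z/4)_+\le\|V\|^2$.

The proofs of Lemmas 2–5 and Theorem 1 now apply as written. In Lemma 5 we use the fact that $X\succeq-D$ with $D\succeq0$ implies $\operatorname{tr}X_-\le\operatorname{tr}D$. □

## 5. Application to linear and separable programming

Consider the problem
$$f^*=\min\Big\{f(z)=\sum_jf_j(z_j)\ \Big|\ Qz=q,\ 0\le z\le h\Big\}, \tag{5.1}$$
where each $f_j:\mathbb R\to\mathbb R$ is convex with Lipschitz constant $c_j$. Linear programs with bounded variables are a special case. Although $f$ need not be differentiable, we obtain, up to a logarithm, the rate usually associated with smooth problems.

**Theorem 4.** *Suppose that (5.1) is feasible. Then $O(\varepsilon^{-1/2}\log(2/\varepsilon))$ projections yield $x\in M$ satisfying (4.1) and*
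$$f(x)\le f^*+\varepsilon\,c^Th.$$

**Proof.** Put $C=c^Th$. We may assume that $C>0$. Divide $[0,h_j]$ into $\lceil4/\varepsilon\rceil$ equal intervals. Let $\tilde f_j$ interpolate $f_j$ linearly on this grid, and extend it with slope $-c_j$ to the left and $c_j$ to the right. Then $\tilde f=\sum_j\tilde f_j$ satisfies $\tilde f\ge f$ everywhere, and $\tilde f\le f+\varepsilon C/4$ on the box. By convexity,
$$\tilde f(x)=b+\sum_{j,t}a_{jt}|x_j-t|,\qquad a_{jt}>0,\qquad \sum_ta_{jt}=c_j,$$
where $t$ runs over the breakpoints of $\tilde f_j$. In particular, $b\le\tilde f\le b+C$ on the box.

For $\beta\in[b,b+C]$, consider the following system in nonnegative variables:
$$Qx=q,\qquad x+x'=h,\qquad x_j-t=\xi_{jt}-\eta_{jt},\qquad b+\sum_{j,t}a_{jt}(\xi_{jt}+\eta_{jt})+\sigma=\beta.$$
Assign bounds and weights as follows.

| Variables | Bound | Weight |
|---|---|---|
| $x_j,\ x_j'$ | $h_j$ | $p_j/p^Th$ |
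| $\xi_{jt},\ \eta_{jt}$ | $h_j$ | $a_{jt}/C$ |
| $\sigma$ | $C$ | $1/C$ |

The weighted sum of the bounds is 5. Let $z^*$ solve (5.1). If $\beta\ge\tilde f(z^*)$, the system has a solution within these bounds.

Run the algorithm with accuracy $\varepsilon/20$, allowing it the number of projections in Theorem 1. A run that returns no point proves $\beta<\tilde f(z^*)$. A successful run has weighted violation at most $\varepsilon/4$. Its output therefore satisfies (4.1) and
$$\tilde f(x)\le\beta+\sigma_-+2\sum_{j,t}a_{jt}\big((\xi_{jt})_-+(\eta_{jt})_-\big)\le\beta+\varepsilon C/2.$$

The run at $\beta=b+C$ succeeds. Bisection with $O(\log(2/\varepsilon))$ runs thus finds a successful level
$$\beta\le\tilde f(z^*)+\varepsilon C/4\le f^*+\varepsilon C/2.$$
This gives the objective bound.

It remains to account for projections in the enlarged system. Without the last equation, the auxiliary variables can be eliminated separately for each $j$, leaving a diagonal least squares problem on $M$. The last equation adds a correction of rank one. Each enlarged projection thus takes $O(1)$ solves with a matrix $QSQ^T$. □

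The work outside these solves is $O(n/\varepsilon)$ per projection in general, and $O(n)$ for a linear objective.

As an illustration, take a connected directed network with $n$ arcs of unit capacity, so that a projection is a Laplacian system. Let $\phi$ be at most the maximum flow value. By (4.1), $O(T)$ Laplacian systems give a flow of value $\phi$ with total bound violation at most $n/T^2$. Clipping it to $[0,1]^n$ and retaining the source–sink paths of a path decomposition leaves a feasible flow of value at least $\phi-n/T^2$.

For $T=n^{1/3}$, the deficit is $n^{1/3}$, which balances the number of Laplacian systems against the number of augmenting paths still needed. Mądry's interior point method [16] has exponent $3/7$ in this balance. Kathuria, Liu and Sidford [11] reached $1/3$ using nonlinear flow subproblems. Sequential flow algorithms are now faster than either [3]. The example shows that exponent $1/3$ follows from linear systems alone, by an argument that uses nothing about graphs until the final step.

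## 6. High accuracy

Given an error bound, restarting the method yields linear convergence with few factorizations.

**Corollary 2.** *Suppose that (1.1) is feasible, and that a number $H\ge1$ is known such that each $x\in M$ lies within $\ell_\infty$-distance $H\|x_-\|_1$ of a solution. From any $x\in M$, the violation $\|x_-\|_1$ can be halved with $O(\sqrt{nH})$ projections and $O(\log(2nH))$ factorizations.*

**Proof.** Put $\rho=H\|x_-\|_1$, which we may assume is positive, and $l=(x-\rho e)_+$. Some solution $z$ satisfies $0\le z-l\le2\rho e$. Apply Theorem 1 to $M-l$, with $h=2\rho e$, $p=e$ and $\varepsilon=1/(4nH)$. Since $l\ge0$, the resulting point $x'\in M$ satisfies
$$\|x'_-\|_1\le\|(x'-l)_-\|_1\le2n\rho\varepsilon=\tfrac12\|x_-\|_1.\qquad\square$$

For totally unimodular $Q$, the proximity theorem in [5] permits $H=1$. Each halving then takes $O(\sqrt n)$ solves, as in path following, but only $O(\log 2n)$ factorizations.

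For a general matrix, simultaneous runs can replace the error bound. The following reduction is related to the rescaling methods of Chubanov [4] and of Dadush, Végh and Zambelli [6]. It treats all coordinates at once.

**Theorem 5.** *Suppose that some method achieves (1.2) with at most $T(\varepsilon)$ projections on every system having a solution within its bounds. Let (1.1) have a solution $z^*\le h$, and let $0<\delta\le1$. Then a point $x\in M$ with $\sum_j(x_j)_-/h_j\le\delta$ can be found in at most*
$$T\Big(\frac1{4n+4}\Big)\,\big\lceil\log_2(2/\delta)\big\rceil$$
*rounds. Each round consists of at most $n+1$ simultaneous projections, for systems with one additional variable and one additional equation.*

**Proof.** Scale so that $h=e$. Put $n'=n+1$,
$$W=\{(x,\kappa)\mid Qx=\kappa q\},\qquad u=(z^*,1)\in W.$$
For each $j\le n'$, we maintain a number $p_j>0$ and a vector $a^j\in W$ such that
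$$\|(a^j-e_j)_-\|_1\le p_j, \tag{6.1}$$
where $e_j$ is the $j$th unit vector. Initially $a^j=0$ and $p_j=1$.

In one epoch, apply the given method to each nonempty set $\{x\in W\mid x_j=1\}$, all in parallel. For coordinate $l$ use the bound $2p_j/p_l$ and the weight $p_l$. Use accuracy $1/(4n')$, and allow $T(1/(4n'))$ projections.

A successful run for $j$ gives $x\in W$ with $x_j=1$ and $p^Tx_-\le p_j/2$. Put $a=x+\sum_l(x_l)_-a^l$. Then $a\in W$ and
$$a-e_j=(x_+-e_j)+\sum_l(x_l)_-(a^l-e_l).$$
The first term is nonnegative, so (6.1) gives $\|(a-e_j)_-\|_1\le p_j/2$. At the end of the epoch, replace $(a^j,p_j)$ by $(a,p_j/2)$ for every successful $j$.

Let $\Gamma=\max_lp_lu_l$ at the start of an epoch. If $p_ju_j>\Gamma/2$, then $u/u_j$ is a solution within the bounds of run $j$, so that run succeeds. Hence each epoch at least halves $\Gamma$.

Initially $\Gamma=1$. After $t\ge1$ epochs we therefore have $p_{n'}\le2^{-t}$. By (6.1), the last component of $a^{n'}$ is at least $1/2$. Dividing the first $n$ components by it gives $x\in M$ with $\|x_-\|_1\le2^{1-t}$. □

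With Theorem 1, this gives $O(\sqrt n\log(2/\delta))$ rounds for an arbitrary matrix. It applies in particular to the primal–dual optimality system used for linear programming in [10].

We have not proved an unconditional lower bound for (1.2). Theorem 5 shows, however, that a bound $O(\varepsilon^{-\beta})$ with $\beta<1/2$ would give $O(n^\beta)$ parallel rounds of projections per digit for general linear programming. We know of no published method that achieves this.
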